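\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\QP}{\mathrm{QP}}
\newcommand{\BQP}{\mathrm{BQP}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The number and order of LMIs in exact formulations of\\ sparse box-constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for exact semidefinite programming (SDP) formulations of the convex hull $\QP(G)$ of a box-constrained quadratic program with sparsity graph $G$. If a formulation consists of linear constraints and linear matrix inequalities (LMIs) of orders $m_j\ge2$, then $\sum_j2^{m_j-2}\ge\sum_c2^{d_c}$. Here $c$ ranges over the connected components formed by the variables with positive square terms, and $d_c$ is the number of neighbors of $c$. For a star whose only square term is a positive one at the center, every list of orders satisfying this inequality is attainable. In particular, such a star with $n$ leaves has an SDP formulation of size $O(n^2)$, while the least number of three-dimensional second-order cones needed to represent it is exactly $2^n$. We deduce that, for graphs of bounded treewidth and LMIs of logarithmic order, the treewidth condition under which Khajavirad obtains polynomial-size formulations is also necessary. For arbitrary graphs we prove a quasi-polynomial converse. Finally, we show that for $K_{3,n}$ with three positive square terms there is no polynomial-size SDP formulation, whatever the order of the LMIs, although the optimization problem is solvable in polynomial time.
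\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the quadratic program
\begin{equation}\label{pQP}\tag{QP}
\min\big\{x^\top Qx+c^\top x:\ x\in[0,1]^V\big\},
\end{equation}
where $V$ is a finite set and $Q=(q_{ij})$ is symmetric and possibly indefinite. Following~\cite{DeyKha,Kha}, we record the sparsity of $Q$ in a graph $G=(V,E,L)$. It has an edge $\{i,j\}\in E$ if $i\ne j$ and $q_{ij}\neq0$, a \emph{plus loop} $\{i,i\}\in L^+$ if $q_{ii}>0$, and a \emph{minus loop} $\{i,i\}\in L^-$ if $q_{ii}<0$, and $L=L^+\cup L^-$. Problem~\eqref{pQP} amounts to minimizing a linear function over
\begin{align*}
\QP(G):=\conv\big\{z\in\R^{V\cup E\cup L}:\ &z_{ii}\ge z_i^2\ \ \forall\{i,i\}\in L^+,\quad z_{ii}\le z_i^2\ \ \forall\{i,i\}\in L^-,\\
&z_{ij}=z_iz_j\ \ \forall\{i,j\}\in E,\quad z_i\in[0,1]\ \ \forall i\in V\big\}.
\end{align*}

A \emph{formulation} of a convex set is a description of it as the set of all $z$ for which some $\xi$ satisfies a system of linear equations and linear matrix inequalities (LMIs)
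\begin{equation}\label{formulation}
M_j(z,\xi)\succeq0,\qquad j\in[r]:=\{1,\dots,r\}.
\end{equation}
Each $M_j$ is an affine map into the real symmetric matrices of some \emph{order} $m_j$, and the \emph{size} of the formulation is $\sum_jm_j$. Thus all formulations in this paper are exact. LMIs of order one are linear inequalities, and LMIs of order two are three-dimensional second-order cone (SOC) constraints. An SOC constraint of dimension $k\ge3$ can be written with $k-2$ LMIs of order two. Logarithms are to base two.

If $G$ has no loops, then $\QP(G)$ is the Boolean quadric polytope $\BQP(G)$~\cite{Pad89}, whose linear formulations are governed by the treewidth $\tw(G)$. Size $O(2^{\tw(G)}|V|)$ suffices (see, e.g.,~\cite{BieMun18}), and size exponential in a fixed power of $\tw(G)$ is necessary~\cite{AboFio19}. For graphs with plus loops, the first half of this statement has been extended as follows. Let $V^+$ be the set of nodes with plus loops, which we call \emph{plus nodes}. Let $V_c$, $c\in\C$, be the connected components of the subgraph that they induce, and let $N(V_c)\subseteq V\setminus V^+$ be the set of neighbors of $V_c$. Let $\bar G$ be obtained from $G$ by deleting $V^+$ and turning each $N(V_c)$ into a clique. Define
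\[
\kappa(G):=\tw(\bar G),\qquad d_{\max}(G):=\max_{c\in\C}|N(V_c)|,
\]
with the value zero if $\bar G$ or $\C$, respectively, is empty. Dey and Khajavirad~\cite{DeyKha} gave an SOC formulation of $\QP(G)$ when $V^+$ is a stable set. Khajavirad~\cite{Kha}, building on~\cite{AnsBur10}, gave SDP formulations for components with up to three nodes. We will use the following summary of these results.

\begin{proposition}[\cite{DeyKha}; Sections 3 and 4 of~\cite{Kha}]\label{known}
Let $G$ be a graph.
\begin{enumerate}[label=(\roman*),nosep]
\item If $|V_c|\le3$ for all $c\in\C$, then $\QP(G)$ has a formulation of size $O(2^{\kappa(G)}|V|)$ with LMIs of order at most four.
\item If $V^+$ is stable, then $\QP(G)$ has a formulation consisting of linear constraints and $\sum_{v\in V^+}2^{\deg(v)}$ LMIs of order two. Loops do not count towards the degree.
\item $d_{\max}(G)\le\kappa(G)+1\le(\tw(G)+1)\max\{d_{\max}(G),1\}$.
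\end{enumerate}
\end{proposition}

These formulations enumerate the binary assignments to $N(V_c)$. They therefore have exponential size even for a star with a plus loop at its center, although Problem~\eqref{pQP} is solvable in strongly polynomial time on every forest~\cite{DelKha26}. One would like to know whether the enumeration can be avoided. We show that it cannot be avoided with small LMIs, and we measure how much large LMIs can help. The main contributions are the following.

\begin{itemize}[leftmargin=0.9cm]
\item[$(i)$] For every graph $G$, every formulation of $\QP(G)$ satisfies
\begin{equation}\label{kraft}
\sum_{j:\,m_j\ge2}2^{m_j-2}\ \ge\ \sum_{c\in\C}2^{|N(V_c)|},
\end{equation}
regardless of how many linear constraints and auxiliary variables it has (Theorem~\ref{th:kraft}). Hence, whenever $V^+$ is stable, the SOC formulation in Proposition~\ref{known}(ii) has the least possible number of three-dimensional cones (Corollary~\ref{cor:soc}).

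\item[$(ii)$] For the star $K_{1,n}$ whose only loop is a plus loop at the center, inequality~\eqref{kraft} characterizes the possible orders of the LMIs (Theorem~\ref{th:star}). This set is SOC-representable and has an SDP formulation of size $O(n^2)$. However, every SOC formulation of it has exponential size, and every polynomial-size formulation contains an LMI of order $n-O(\log n)$.

\item[$(iii)$] We prove a converse of Proposition~\ref{known}(i). Suppose that $|V_c|\le3$ for all $c$. For graphs of bounded treewidth, polynomial-size formulations with LMIs of order $O(\log|V|)$ exist if and only if $\kappa(G)\in O(\log|V|)$. For arbitrary graphs, quasi-polynomial-size formulations with LMIs of polylogarithmic order exist if and only if $\kappa(G)$ is polylogarithmic in $|V|$ (Corollary~\ref{cor:converse}).

\item[$(iv)$] Large LMIs do not remove the obstruction in general. For $K_{3,n}$ with plus loops on the side with three nodes, the size of every formulation is superpolynomial in $n$, with no restriction on the orders (Theorem~\ref{th:three}).
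\end{itemize}

Fawzi~\cite{Faw19}, Averkov~\cite{Ave19} and Saunderson~\cite{Sau20} developed methods for proving that a convex set has no formulation at all with small LMIs. The star does have such a formulation, and our task is to count its LMIs. The closest counting result that we know of is due to Fawzi and Parrilo~\cite{FawPar13}, who showed that the Boolean quadric polytope of a complete graph needs exponentially many LMIs of any fixed order. Lower bounds without a restriction on the order were proved by Lee, Raghavendra and Steurer~\cite{LRS15}; see also the recent work of Kothari and Lin~\cite{KotLin26}. These bounds concern hard discrete problems, whereas the Boolean quadric polytopes of $K_{1,n}$ and $K_{3,n}$ have linear formulations of size $O(n)$. Our proofs start from the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT13}. The idea of examining a formulation at an infinitesimal scale comes from the non-representability proofs in~\cite{Sch18,Faw21,BKT22}. We use one scale for each neighbor of a plus node and keep track of the dimensions that these scales occupy inside each LMI.

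\paragraph{Organization.} Section~\ref{sec:lower} proves inequality~\eqref{kraft}, and Section~\ref{sec:star} shows that it is tight for stars. Section~\ref{sec:converse} derives the necessary conditions in terms of $\kappa(G)$. Section~\ref{sec:three} treats LMIs of arbitrary order.

\section{A lower bound on the number and order of LMIs}
\label{sec:lower}

The goal of this section is the following theorem.

\begin{theorem}\label{th:kraft}
Let $G$ be any graph. If $\QP(G)$ has a formulation with LMIs of orders $m_1,\dots,m_r$, then inequality~\eqref{kraft} holds.
\end{theorem}

We first outline the proof. To each plus node $v$ and each binary assignment to its neighbors we attach a valid inequality, which is a small perturbation of $z_{vv}\ge0$. We then charge the assignment to an LMI that takes part in certifying this inequality. The assignments charged to one LMI are the leaves of a binary tree, and we show that every branching uses up one dimension of that LMI. Inequality~\eqref{kraft} then follows in the same way as Kraft's inequality for prefix codes.

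\subsection{Factorizations}

Call a quadratic polynomial $f$ \emph{admissible} for $G$ if it is nonnegative on $[0,1]^V$ and has the form
\[
f(x)=f_0+\sum_{i\in V}f_ix_i+\sum_{\{i,j\}\in E}f_{ij}x_ix_j+\sum_{i\in V^+}f_{ii}x_i^2,\qquad f_{ii}\ge0.
\]
Replacing its monomials by the corresponding coordinates of $z$ gives an affine function $\hat f$ that is nonnegative on $\QP(G)$. We write $\|f\|$ for the largest absolute value of a coefficient of $f$, and we use the Frobenius norm for matrices. The next lemma is a version of the factorization theorem~\cite{GPT13} with semialgebraic factors, as in~\cite{Sch18,Faw21}. We include a proof because we need the norm bound.

\begin{lemma}\label{lem:factor}
Suppose that $\QP(G)$ has a formulation with LMIs of orders $m_1,\dots,m_r$, and put $m_0:=1$. There are a constant $K$ and semialgebraic maps $S_j:[0,1]^V\to\R^{m_j\times m_j}$, $0\le j\le r$, with the following property. For every admissible $f$ there are matrices $R_j\in\R^{m_j\times m_j}$ such that $\|R_j\|^2\le K\|f\|$ and
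\[
f(x)=\sum_{j=0}^r\|R_jS_j(x)\|^2\qquad\forall x\in[0,1]^V.
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of feasible points $(z,\xi)$ of the formulation, and let $(z^\circ,\xi^\circ)$ lie in its relative interior. Every point of $F$ appears with positive weight in a convex combination of two points of $F$ equal to $(z^\circ,\xi^\circ)$. Hence the kernel of $M_j^\circ:=M_j(z^\circ,\xi^\circ)$ is contained in the kernel of $M_j(z,\xi)$ for all $(z,\xi)\in F$, and so for all $(z,\xi)$ in the affine hull of $F$.

Restrict the variables to this affine hull, and restrict the $j$th LMI to the range of $M_j^\circ$. The resulting system is strictly feasible. Since $\hat f\ge0$ on $F$, strong duality gives a number $A_0\ge0$ and matrices $A_j\succeq0$, with the range of $A_j$ contained in that of $M_j^\circ$, such that
\[
\hat f(z)=A_0+\sum_{j=1}^r\langle A_j,M_j(z,\xi)\rangle\qquad\forall(z,\xi)\in F.
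\]
Evaluating at $(z^\circ,\xi^\circ)$ shows that the trace of each $A_j$ is at most $K\|f\|$, where $K$ does not depend on $f$.

For $x\in[0,1]^V$, let $z(x)\in\QP(G)$ have coordinates $x_i$, $x_ix_j$ and $x_i^2$. By semialgebraic choice, there is a semialgebraic map $\xi(x)$ with $(z(x),\xi(x))\in F$. Take $S_0:=1$, $S_j(x):=M_j(z(x),\xi(x))^{1/2}$ for $j\ge1$, and $R_j:=A_j^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:kraft}}

\paragraph{Reduction to a stable set.}
The inequality $z_{uu}+z_{vv}-2z_{uv}\ge0$ is valid for every edge $\{u,v\}$ inside $V^+$. Impose all these inequalities as equations. The resulting face of $\QP(G)$ is generated by the points in which $z_v$ is constant on each $V_c$, and $z_{vv}=z_v^2$ on the components with at least two nodes. For each $c$, keep the coordinates $z_v,z_{vv}$ of one node $v\in V_c$, and for each $i\in N(V_c)$ keep the coordinate of one edge between $i$ and $V_c$. Keep also $z_i$ for $i\notin V^+$. Project out all other coordinates, and add a nonnegative slack to each remaining $z_{vv}$. We obtain $\QP(G')$, where $G'$ has one plus node for each $c$, with neighborhood $N(V_c)$. Only linear constraints have been added. We may therefore assume that $V^+$ is stable.

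\paragraph{Curves.}
Define
\[
I:=\big\{(v,b):\ v\in V^+,\ b\in\{0,1\}^{N(v)}\big\}.
\]
The right-hand side of~\eqref{kraft} is $|I|$. For $\tau=(v,b)\in I$ and $t\in[0,1]$, let $\gamma_\tau(t)$ be the point with $x_v=t$, with $x_i=b_i$ for $i\in N(v)$, and with all other coordinates zero. As $V^+$ is stable, all plus nodes other than $v$ have value zero on this curve.

Let $S_j$ be the maps of Lemma~\ref{lem:factor}. A semialgebraic function of one variable has a Puiseux expansion as $t\to0^+$~\cite{BCR98}. Hence there is a nonempty finite set $P$ of rational numbers smaller than one such that, for all $j$ and $\tau$,
\begin{equation}\label{puiseux}
S_j(\gamma_\tau(t))=\sum_{p\in P}t^pS_{j,\tau,p}+t\,T_{j,\tau}+o(t).
\end{equation}
Some of the matrices $S_{j,\tau,p}$ and $T_{j,\tau}$ may be zero. Choose an integer $\mu\ge2$ with $\mu(1-p')>1-p$ for all $p,p'\in P$. For $\epsilon\in(0,1)$ and $k\ge1$, put $\alpha_k:=\epsilon^{\mu^k}$. As $\epsilon\to0$, we have $\alpha_{k+1}=o(\alpha_k)$ and
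\begin{equation}\label{scales}
\alpha_{k+1}^{1-p'}=o\big(\alpha_k^{1-p}\big)\qquad\forall p,p'\in P.
\end{equation}

\paragraph{Valid inequalities.}
For each plus node $v$, fix a numbering $1,\dots,d$ of its neighbors, where $d=\deg(v)$. Let $\sigma=(v,b)\in I$. For $k\in[d]$, put $u_k:=x_k$ if $b_k=0$ and $u_k:=1-x_k$ if $b_k=1$. Put also $u_{d+1}:=1$. With all indices ranging over $[d+1]$, define
\[
f_{\sigma,\epsilon}:=x_v^2-2x_v\sum_k\alpha_ku_k+\sum_k\alpha_k\Big(\alpha_k+2\sum_{l>k}\alpha_l\Big)u_k.
\]
For binary $u$ we have
\begin{equation}\label{binaryform}
f_{\sigma,\epsilon}=\Big(x_v-\sum_k\alpha_ku_k\Big)^2+2\sum_{k<l}\alpha_k\alpha_l\,u_k(1-u_l)\ge0.
\end{equation}
Since $f_{\sigma,\epsilon}$ is affine in $u$ for fixed $x_v$, it is admissible.

For $\tau=(v,b')$ with the same plus node, let $k(\sigma,\tau)$ be the first position at which $b$ and $b'$ differ, with $k(\sigma,\sigma):=d+1$. This is the first index with $u_k=1$ on the curve $\gamma_\tau$. By~\eqref{binaryform}, for $k=k(\sigma,\tau)$ and every fixed $\theta>0$,
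\begin{equation}\label{nearzero}
\lim_{\epsilon\to0}\ \alpha_k^{-2}f_{\sigma,\epsilon}\big(\gamma_\tau(\theta\alpha_k)\big)=(\theta-1)^2.
\end{equation}

\paragraph{Limits of the certificates.}
Let $R_{j,\sigma}(\epsilon)$ be the matrices that Lemma~\ref{lem:factor} gives for $f_{\sigma,\epsilon}$. They are bounded. From now on, $\epsilon$ tends to zero along a sequence on which every $R_{j,\sigma}(\epsilon)$ converges, and we denote the limit by $R_{j,\sigma}$. For $\sigma=(v,b)$ we obtain
\[
x_v^2=\sum_j\|R_{j,\sigma}S_j(x)\|^2\qquad\forall x\in[0,1]^V.
\]
On the curve $\gamma_\tau$, the left-hand side equals $t^2$ if $\sigma$ and $\tau$ have the same plus node, and it vanishes otherwise. Substituting~\eqref{puiseux} gives three facts:
\begin{enumerate}[label=(\alph*),nosep]
\item $R_{j,\sigma}S_{j,\tau,p}=0$ for all $j$, all $\sigma,\tau\in I$ and all $p\in P$;
\item $R_{j,\sigma}T_{j,\tau}=0$ for all $j$, if $\sigma$ and $\tau$ have different plus nodes;
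\item $\sum_j\|R_{j,\sigma}T_{j,\sigma}\|^2=1$ for all $\sigma\in I$.
\end{enumerate}
By (c), the sets $I_j:=\{\sigma\in I:R_{j,\sigma}T_{j,\sigma}\ne0\}$ cover $I$. It therefore suffices to prove that $|I_j|\le2^{m_j-2}$. In particular, this forces $I_j=\emptyset$ when $m_j=1$. We fix $j$ and omit it from the notation for matrices.

Let $\sigma$ and $\tau$ have the same plus node, let $k=k(\sigma,\tau)$, and put
\[
X_p(\epsilon):=\alpha_k^{p-1}R_\sigma(\epsilon)S_{\tau,p},\qquad p\in P.
\]
We have $\|R_\sigma(\epsilon)S(x)\|^2\le f_{\sigma,\epsilon}(x)$. Take $x=\gamma_\tau(\theta\alpha_k)$, and use~\eqref{puiseux}, \eqref{nearzero} and the boundedness of $R_\sigma(\epsilon)$. For every fixed $\theta>0$ this gives
\[
\Big\|\sum_{p\in P}\theta^pX_p(\epsilon)+\theta R_\sigma T_\tau\Big\|\le|\theta-1|+o(1).
\]
For $\theta=1,2,\dots,2^{|P|-1}$ ranging over powers of two, the numbers $\theta^p$ form a nonsingular Vandermonde matrix. Hence each $X_p(\epsilon)$ is bounded. We record this fact and the case $\theta=1$:
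\begin{align}
&\|R_\sigma(\epsilon)S_{\tau,p}\|=O\big(\alpha_{k(\sigma,\tau)}^{1-p}\big)\qquad\forall p\in P,\label{small}\\
&\sum_{p\in P}\alpha_{k(\sigma,\tau)}^{p-1}R_\sigma(\epsilon)S_{\tau,p}\ \longrightarrow\ -R_\sigma T_\tau.\label{cancel}
\end{align}

\paragraph{Counting dimensions.}
For a nonempty set $J\subseteq I_j$, define two subspaces of $\R^{m_j}$. Let $\Gamma(J)$ be spanned by the columns of the matrices $S_{\tau,p}$ with $\tau\in J$ and $p\in P$. Let $U(J)$ be spanned by the rows of the matrices $R_\sigma$ with $\sigma\in J$. By (a), these subspaces are orthogonal, so
\[
\phi(J):=\dim\Gamma(J)+\dim U(J)\le m_j.
\]
We complete the proof by showing, by induction on $|J|$, that
\begin{equation}\label{count}
|J|\le2^{\phi(J)-2}.
\end{equation}

Let $J=\{\sigma\}$. Since $R_\sigma T_\sigma\ne0$, we have $U(J)\ne\{0\}$. By~\eqref{cancel} with $\tau=\sigma$, we also have $\Gamma(J)\ne\{0\}$. Thus $\phi(J)\ge2$.

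Now let $|J|\ge2$. We partition $J$ into nonempty sets $J_0,J_1$. If several plus nodes occur in $J$, let $J_0$ consist of the elements with one chosen plus node. Otherwise, let $k$ be the first position at which the assignments in $J$ do not all agree, and partition $J$ according to the value at that position. We claim that $\phi(J_0)<\phi(J)$. Fix $\tau\in J_1$. There are two cases.

Suppose first that $R_\sigma T_\tau=0$ for all $\sigma\in J_0$. Then the columns of $T_\tau$ are orthogonal to $U(J_0)$. They are not all orthogonal to $U(J)$, because $R_\tau T_\tau\ne0$. Hence $U(J_0)\subsetneq U(J)$.

Suppose next that $R_\sigma T_\tau\ne0$ for some $\sigma\in J_0$. By (b), the partition is of the second kind. Thus $k(\sigma,\tau)=k$, while $k(\sigma,\tau')\ge k+1$ for all $\tau'\in J_0$. By~\eqref{small} and~\eqref{scales}, every fixed vector $g\in\Gamma(J_0)$ satisfies
\[
\|R_\sigma(\epsilon)g\|=o\big(\alpha_k^{1-p}\big)\qquad\forall p\in P.
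\]
If the columns of all the matrices $S_{\tau,p}$ belonged to $\Gamma(J_0)$, then the left-hand side of~\eqref{cancel} would tend to zero. This contradicts $R_\sigma T_\tau\ne0$. Hence $\Gamma(J_0)\subsetneq\Gamma(J)$.

This proves the claim. The same argument, with $J_0$ and $J_1$ exchanged, gives $\phi(J_1)<\phi(J)$. By induction, $|J|=|J_0|+|J_1|\le2\cdot2^{\phi(J)-3}$, which is~\eqref{count}. \qed

\medskip
Combining Theorem~\ref{th:kraft} with Proposition~\ref{known}(ii), we obtain an exact count.

\begin{corollary}\label{cor:soc}
Let $V^+$ be a stable set of $G$. Among all formulations of $\QP(G)$ with LMIs of order at most two, the least number of LMIs of order two is $\sum_{v\in V^+}2^{\deg(v)}$.
\end{corollary}

\section{Tightness of the lower bound}
\label{sec:star}

In this section, $K_{1,n}$ denotes the star with $n\ge0$ leaves, a plus loop at the center, and no other loops. The points that generate $\QP(K_{1,n})$ depend affinely on the leaf variables, so
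\[
\QP(K_{1,n})=\conv\big\{(x,t,y,w):\ x\in[0,1],\ t\ge x^2,\ y\in\{0,1\}^n,\ w=xy\big\}.
\]
We show that inequality~\eqref{kraft} is the only restriction on the orders of the LMIs for this set.

\begin{theorem}\label{th:star}
Let $m_1,\dots,m_r\ge2$ be integers. The set $\QP(K_{1,n})$ has a formulation consisting of linear constraints and LMIs of orders $m_1,\dots,m_r$ if and only if
\[
\sum_{j=1}^r2^{m_j}\ge2^{n+2}.
\]
\end{theorem}

To prove Theorem~\ref{th:star}, we first show that the usual SDP relaxation with McCormick inequalities is exact for the star. After complementing leaves, the objectives in question are submodular. For general submodular objectives, the SDP relaxation with McCormick upper bounds is exact in three variables but not in four~\cite{BNW26}. Here we reduce to the binary submodular case, where exactness of the McCormick inequalities is classical~\cite{Pad89}.

\begin{lemma}\label{lem:star}
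The set $\QP(K_{1,n})$ is the projection of the system
\begin{equation}\label{starSDP}
\begin{aligned}
&\begin{bmatrix}1&x&y^\top\\x&t&w^\top\\y&w&Y\end{bmatrix}\succeq0,\qquad\diag(Y)=y,\qquad0\le x\le1,\\
&\max\{0,x+y_i-1\}\le w_i\le\min\{x,y_i\}\qquad\forall i\in[n],\\
&\max\{0,y_i+y_k-1\}\le Y_{ik}\le\min\{y_i,y_k\}\qquad\forall\,1\le i<k\le n.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Every generating point satisfies~\eqref{starSDP} with $Y=yy^\top$. Conversely, a solution of~\eqref{starSDP} defines a linear functional $\Lambda$ on the quadratic polynomials in $(x,y)$, with $\Lambda(1)=1$ and $\Lambda(y_i^2)=\Lambda(y_i)$. Call a variable or one minus a variable a \emph{literal}. Then $\Lambda$ is nonnegative on squares of affine functions, on literals, and on products of two literals of distinct variables. These properties are preserved when variables are complemented.

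The set $\QP(K_{1,n})$ is closed, being the sum of a compact set and a ray. It therefore suffices to prove that $\Lambda(f)\ge0$ for every admissible $f$. By adding an arbitrarily small multiple of $x^2$ and scaling, we may assume that the coefficient of $x^2$ is one. Consider the polynomials
\begin{equation}\label{products}
x,\quad1-x,\quad xy_i,\quad x(1-y_i),\quad(1-x)y_i,\quad(1-x)(1-y_i),\qquad i\in[n].
\end{equation}
The nonnegative coefficient vectors for which $f$ minus the corresponding combination of~\eqref{products} is admissible form a compact set. Subtract a combination with the largest sum of coefficients. Since this does not increase $\Lambda(f)$, we may assume that no positive multiple of a polynomial in~\eqref{products} can be subtracted from $f$ without losing admissibility.

Write $f=q(x)+\sum_iy_i\ell_i(x)$ with $\ell_i$ affine, and disregard the indices with $\ell_i=0$. If $\ell_i\ge0$ on $[0,1]$, then $y_i\ell_i$ is a nonnegative combination of~\eqref{products}. It can be subtracted, because the remainder is $f$ with $y_i$ set to zero. If $\ell_i\le0$ on $[0,1]$, the same applies to $-(1-y_i)\ell_i$. Hence each $\ell_i$ changes sign. After complementing some leaves, we have $\ell_i(x)=2a_i(\theta_i-x)$ with $a_i>0$ and $0<\theta_i<1$.

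We claim that $q'(0)\le0$. Suppose that $q'(0)>0$, and note that $q(x)\ge q'(0)x$. If no index remains, then a multiple of $x$ can be subtracted, a contradiction. Otherwise, let $\theta_1$ be the smallest root, and let $y$ be binary with $y_1=0$. For $x\in[0,\theta_1]$, we have $f(x,y)\ge q(x)\ge q'(0)x$. For $x\in(\theta_1,1]$, we have
\[
f(x,y)=f(x,y+e_1)+2a_1(x-\theta_1)>0.
\]
By compactness, there is $\delta>0$ such that $f(x,y)\ge\delta x$ for all $x\in[0,1]$ and all such $y$. Thus $\delta x(1-y_1)$ can be subtracted, again a contradiction.

By the claim, $f(x,y)\ge q(x)\ge q(0)\ge0$ for all $x\le0$ and binary $y$. Complementing all variables gives the same conclusion for $x\ge1$. So $f$ is nonnegative on $\R\times\{0,1\}^n$. Completing the square, we get
\[
f=\Big(x-a_0-\sum_ia_iy_i\Big)^2+h(y),
\]
where $h\ge0$ on $\{0,1\}^n$, and the coefficient of $y_iy_k$ in $h$ is $-2a_ia_k\le0$ for $i<k$.

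Let $\omega$ be uniform on $[0,1]$, and let $\tilde y_i$ be the indicator of the event $\omega<\Lambda(y_i)$. Then $\mathbb E\tilde y_i=\mathbb E\tilde y_i^2=\Lambda(y_i)=\Lambda(y_i^2)$, and $\mathbb E\tilde y_i\tilde y_k=\min\{\Lambda(y_i),\Lambda(y_k)\}\ge\Lambda(y_iy_k)$. Consequently $\Lambda(f)\ge\Lambda(h)\ge\mathbb E\,h(\tilde y)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:star}]
Necessity follows from Theorem~\ref{th:kraft}. For sufficiency, put $n_j:=\min\{m_j-2,n\}$ and assume that $n_1\ge\dots\ge n_r$. We have $\sum_j2^{n_j}\ge2^n$. Each partial sum is a multiple of the next term, so some partial sum equals $2^n$. List $\{0,1\}^n$ in lexicographic order and cut it into consecutive pieces of lengths $2^{n_1},2^{n_2},\dots$. The $j$th piece is a subcube of dimension $n_j$.

The generating points with $y$ in the $j$th piece have a convex hull that is an affine image of $\QP(K_{1,n_j})$. By Lemma~\ref{lem:star}, it has a formulation with one LMI of order $n_j+2\le m_j$ and linear constraints. We combine these formulations by disjunctive programming~\cite{Bal85}: homogenize the $j$th one with a multiplier $\lambda_j\ge0$, require $\sum_j\lambda_j=1$, and sum the copies of the variables. For $\lambda_j=0$, the homogenized system~\eqref{starSDP} forces all variables to vanish except for $t\ge0$, which is the common recession direction. We therefore obtain exactly $\QP(K_{1,n})$. Finally, we pad the LMIs with zeros to the prescribed orders, and take any unused LMI to be zero.
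\end{proof}

\begin{example}
The set $\QP(K_{1,2})$ can be described by linear constraints together with one LMI of order four, or two of order three, or one of order three and two of order two, or four of order two. Neither three LMIs of order two, nor one of order three and one of order two, suffice. $\diamond$
\end{example}

\begin{corollary}\label{cor:gap}
The set $\QP(K_{1,n})$ has a formulation of size $O(n^2)$. For $2\le m\le n+2$, among its formulations with LMIs of order at most $m$, the least number of LMIs of order at least two is $2^{n+2-m}$. In particular, every polynomial-size formulation contains an LMI of order at least $n-O(\log n)$.
\end{corollary}

\section{Necessary conditions for polynomial-size formulations}
\label{sec:converse}

By Proposition~\ref{known}(iii), the parameter $\kappa(G)$ can be large only if $d_{\max}(G)$ or $\tw(G)$ is large. Theorem~\ref{th:kraft} deals with the first possibility. For the second, we follow the grid-minor argument that Aboulker et al.~\cite{AboFio19} gave for linear formulations. We use three known results:
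\begin{enumerate}[label=(R\arabic*),nosep,leftmargin=1.2cm]
\item There is a constant $C_0$ such that every graph of treewidth at least $C_0g^{10}$ has the $g\times g$ grid as a minor~\cite{ChuTan21}.
\item Every planar graph with $k$ nodes is a minor of a grid with side $O(k)$~\cite{RST94}.
\item Every formulation of $\BQP(K_h)$ has size at least $2^{\Omega(h^{2/13})}$~\cite{LRS15}.
\end{enumerate}

\begin{theorem}\label{th:converse}
There is an absolute constant $C$ with the following property. Let $G$ be any graph such that $\QP(G)$ has a formulation of size $s$ with LMIs of order at most $m$. Then
\[
d_{\max}(G)\le m+\log s\qquad\text{and}\qquad\kappa(G)\le C\,m\,(\log s)^{131}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:kraft} gives $2^{d_{\max}(G)}\le s2^m$, which is the first inequality. Also $s\ge2$, since $\QP(G)$ projects onto $[0,1]$. By Proposition~\ref{known}(iii), it remains to show that $\tw(G)\in O((\log s)^{130})$.

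Projecting out the loop coordinates of $\QP(G)$ gives the Boolean quadric polytope of $(V,E)$. Deleting a node or an edge corresponds to a further projection. Contracting an edge $\{u,v\}$ corresponds to projecting the face $z_u+z_v-2z_{uv}=0$. Hence $\BQP(H)$ has a formulation of size $s$ for every minor $H$ of $(V,E)$.

We next construct a planar graph $H_h$ with $O(h^2)$ nodes such that a face of $\BQP(H_h)$ projects onto $\BQP(K_h)$. Draw $h$ wires from left to right so that every two cross exactly once and no three meet. Place a node on every segment into which the crossings cut the wires. Consider a crossing with incoming nodes $a,b$ and corresponding outgoing nodes $a',b'$. Place a node $o$ at the crossing, and draw the triangles $abo$, $boa'$ and $aob'$. Inside each triangle, place one more node adjacent to its three corners. The resulting graph $H_h$ is planar.

For a triangle with corners $i,j,k$ and inner node $l$, the linearization of $(z_i+z_j+z_k-2z_l)^2\ge0$ is valid for $\BQP(H_h)$. At a binary point, equality holds exactly when $z_i+z_j+z_k$ is even and $z_l$ is half of this sum. On the face where all these inequalities are tight, each crossing therefore satisfies $z_{a'}=z_a$ and $z_{b'}=z_b$. The vertices of the face correspond to all binary assignments to the wires, and the edges $\{a,b\}$ carry all pairwise products. So the face projects onto $\BQP(K_h)$.

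By (R1) and (R2), there is a constant $C_1$ such that $H_h$ is a minor of $(V,E)$ whenever $\tw(G)\ge C_1h^{20}$. In that case (R3) gives $h\in O((\log s)^{13/2})$. Hence $\tw(G)\in O((\log s)^{130})$.
\end{proof}

We have not tried to optimize the exponent. Below, \emph{polylogarithmic} means $(\log|V|)^{O(1)}$, and \emph{quasi-polynomial} means $2^{(\log|V|)^{O(1)}}$.

\begin{corollary}\label{cor:converse}
Consider a family of graphs in which $|V_c|\le3$ for all $c\in\C$.
\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that the family has bounded treewidth. Then the sets $\QP(G)$ have polynomial-size formulations with LMIs of order $O(\log|V|)$ if and only if $\kappa(G)\in O(\log|V|)$. Equivalently, all plus nodes have degree $O(\log|V|)$.
\item With no assumption on the treewidth, the sets $\QP(G)$ have quasi-polynomial-size formulations with LMIs of polylogarithmic order if and only if $\kappa(G)$ is polylogarithmic.
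\end{enumerate}
In both cases, when such formulations exist, LMIs of order at most four suffice.
\end{corollary}

\begin{proof}
Sufficiency and the last sentence follow from Proposition~\ref{known}(i). Necessity in (ii) follows from the second inequality of Theorem~\ref{th:converse}. For (i), the first inequality gives $d_{\max}(G)\in O(\log|V|)$. For bounded treewidth, this is equivalent to $\kappa(G)\in O(\log|V|)$ by Proposition~\ref{known}(iii). Finally, the largest degree of a plus node lies between $d_{\max}(G)/3$ and $d_{\max}(G)+2$.
\end{proof}

\section{Formulations with LMIs of arbitrary order}
\label{sec:three}

Lemma~\ref{lem:star} suggests that large LMIs might make the degree condition in Corollary~\ref{cor:converse}(i) unnecessary, at least for a fixed number of plus nodes. We show that they do not. Let $K_{3,n}$ have plus loops at the three nodes of one side and no other loops. We denote the variables of the two sides by $x\in[0,1]^3$ and $y\in[0,1]^n$.

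\begin{theorem}\label{th:three}
For every constant $k$ and all sufficiently large $n$, every formulation of $\QP(K_{3,n})$ has size greater than $n^k$.
\end{theorem}

This graph has treewidth at most three, and $\QP(K_{3,n})$ is SOC-representable by Proposition~\ref{known}(ii). Problem~\eqref{pQP} is solvable on it in polynomial time, by the arrangement technique used in~\cite{AFLS01,DelKha26}. Indeed, the coefficient of each $y_i$ is affine in $x$, so it suffices to solve a convex problem in $x$ for each of the $O(n^3)$ sign patterns of these coefficients.

The proof uses a theorem of Lee, Raghavendra and Steurer. The \emph{psd rank} of a nonnegative matrix is the least $D$ for which its entries can be written as $\langle A_i,B_j\rangle$, with positive semidefinite matrices of order $D$ attached to its rows and columns. We say that a function on $\{0,1\}^h$ is \emph{$d$-SOS} if it agrees there with a sum of squares of polynomials of degree at most $d$.

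\begin{proposition}[\cite{LRS15}]\label{LRS}
Let $g:\{0,1\}^h\to\R_{\ge0}$ be a function that is not $d$-SOS. For $n\ge2h$, consider the matrix with entries $g(y_J)$, whose rows are the $h$-element subsets $J$ of $[n]$ and whose columns are the points $y\in\{0,1\}^n$. Its psd rank is at least $c_g(n/\log n)^{d/4}$, where $c_g>0$ does not depend on $n$.
\end{proposition}

\subsection{Eliminating the plus nodes}

Let $\mathcal G_n$ be the set of nonnegative functions on $\{0,1\}^n$ of the form
\[
g(y)=B(y)-\|A(y)\|^2,
\]
where $A:\R^n\to\R^3$ and $B:\R^n\to\R$ are affine. Such a function is the minimum over $x\in\R^3$ of a quadratic with graph $K_{3,n}$. The minimizer $A(y)$ depends on $g$, so Lemma~\ref{lem:factor} does not directly factor the values $g(y)$. We remove this dependence by differentiating the factorization.

\begin{lemma}\label{lem:eliminate}
If $\QP(K_{3,n})$ has a formulation of size $s$, then the matrix with entries $g(y)$, for $g\in\mathcal G_n$ and $y\in\{0,1\}^n$, has psd rank at most $(3n+4)(s+1)$.
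\end{lemma}

\begin{proof}
Arrange the maps of Lemma~\ref{lem:factor} in a block-diagonal matrix $S(x,y)$ of order $s+1$. A semialgebraic map is differentiable outside a nowhere dense set~\cite{BCR98}. So there is $x^\circ\in(0,1)^3$ at which $S(\cdot,y)$ is differentiable for every binary $y$.

Let $g=B-\|A\|^2\in\mathcal G_n$. The polynomial
\[
f_\epsilon(x,y):=\|x-x^\circ\|^2-2\epsilon\langle x-x^\circ,A(y)\rangle+\epsilon^2B(y)
\]
is affine in $y$ and nonnegative for binary $y$, hence admissible. Lemma~\ref{lem:factor} gives matrices $R_\epsilon$, bounded as $\epsilon\to0$, such that
\begin{equation}\label{blowup}
\big\|\epsilon^{-1}R_\epsilon S(x^\circ+\epsilon u,y)\big\|^2=\|u-A(y)\|^2+g(y)
\end{equation}
whenever $y$ is binary and $x^\circ+\epsilon u\in[0,1]^3$.

Let $\Pi$ be the orthogonal projection onto the span of the columns of all $S(x^\circ,y)$ with $y$ binary. Taking $u=0$ in~\eqref{blowup} shows that $\epsilon^{-1}R_\epsilon\Pi$ is bounded. Along a sequence $\epsilon\to0$, we thus have $R_\epsilon\to R$ and $\epsilon^{-1}R_\epsilon\Pi\to R'$. Taking $u=A(y)$ in~\eqref{blowup} and passing to the limit gives
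\[
g(y)=\Big\|R'S(x^\circ,y)+\sum_{k=1}^3A_k(y)\,R\,\partial_kS(x^\circ,y)\Big\|^2.
\]
Let $\Psi(y)$ be obtained by stacking the $3n+4$ matrices $S(x^\circ,y)$, $\partial_kS(x^\circ,y)$ and $y_i\,\partial_kS(x^\circ,y)$, for $k\in[3]$ and $i\in[n]$. It does not depend on $g$. Since $A$ is affine, there is a matrix $R_g$ such that $g(y)=\|R_g\Psi(y)\|^2=\langle R_g^\top R_g,\Psi(y)\Psi(y)^\top\rangle$ for all binary $y$.
\end{proof}

\subsection{Concave quadratics of rank three with unbounded SOS degree}

Let $\ell\ge2$. Split $y\in\{0,1\}^{4\ell}$ into four blocks $y^1,\dots,y^4$ of length $\ell$. Write $a_j:=\sum_iy^j_i$ and $\lambda(a):=a_1+a_2+a_3+a_4-2\ell$, and define
\[
g_\ell(y):=\lambda(a)\big(\lambda(a)-1\big)+4\sum_{j=1}^4\Big(\sum_{i=1}^\ell(2i-1)y^j_i-a_j^2\Big).
\]
The first term is nonnegative because $\lambda(a)$ is an integer. The $j$th summand of the second term is nonnegative, and it vanishes exactly when $y^j$ is \emph{sorted}, meaning that its ones precede its zeros. Moreover,
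\[
4\sum_ja_j^2-\Big(\sum_ja_j\Big)^2=(a_1+a_2-a_3-a_4)^2+(a_1-a_2+a_3-a_4)^2+(a_1-a_2-a_3+a_4)^2.
\]
Hence $g_\ell\in\mathcal G_{4\ell}$. We also have $g_\ell\le2\ell(2\ell+1)+16\ell^2\le25\ell^2$.

The first term alone is the knapsack polynomial, which has large SOS degree by a theorem of Grigoriev~\cite{Gri01}. The second term makes $g_\ell$ concave, but it is positive on almost all of the cube, so we need a different argument.

\begin{lemma}\label{lem:degree}
For every $d$ there is $\ell$ such that $g_\ell$ is not $d$-SOS.
\end{lemma}

\begin{proof}
We may assume that $d\ge3$. Throughout the proof, implied constants depend only on $d$. Suppose that $g_\ell=\|F\|^2$ on $\{0,1\}^{4\ell}$, where $F$ is a vector of multilinear polynomials of degree at most $d$. By multilinearity, $\|F\|\le5\ell$ on $[0,1]^{4\ell}$.

For $a\in\{0,\dots,\ell\}^4$, let $y(a)$ be the point with sorted blocks and block sums $a_j$, and put $p(a):=F(y(a))$. Then
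\begin{equation}\label{levels}
\|p(a)\|^2=\lambda(a)(\lambda(a)-1).
\end{equation}
Let $\Delta_jp(a):=p(a+e_j)-p(a)$. For a three-element set $T\subset[4]$, let $\Delta_T$ be the composition of the operators $\Delta_j$, $j\in T$. We first show that, for every such $T$ and every integer $k$,
\begin{equation}\label{energy}
\sum_{a\in\{0,\dots,\ell-1\}^4:\ \lambda(a)=k}\|\Delta_Tp(a)\|^2=O\big(\ell^2(\log\ell)^{2d}\big).
\end{equation}

Write $F(y)=\sum_{q=0}^dL_q(y,\dots,y)$, where $L_q$ is a symmetric $q$-linear map. Interpolating $t\mapsto F(ty)$ at $d+1$ points of $[0,1]$ shows that $\|L_q(y,\dots,y)\|=O(\ell)$ on $[0,1]^{4\ell}$. By polarization, $\|L_q(u_1,\dots,u_q)\|=O(\ell)$ for $u_1,\dots,u_q\in[0,1]^{4\ell}$. Splitting into positive and negative parts extends this bound to $[-1,1]^{4\ell}$.

Let each of $\mathcal D_1,\dots,\mathcal D_q$ be a family of pairwise disjoint sets of coordinates. Apply the last bound to $u_i=\sum_{D\in\mathcal D_i}\pm\mathbf 1_D$, where all signs are independent and uniformly random. Taking the expected squared norm yields
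\begin{equation}\label{signs}
\sum_{D_1\in\mathcal D_1,\dots,D_q\in\mathcal D_q}\|L_q(\mathbf 1_{D_1},\dots,\mathbf 1_{D_q})\|^2=O(\ell^2).
\end{equation}

Let $i_1,i_2,i_3$ be the coordinates at position $a_j+1$ of the blocks $j\in T$. As $F$ is multilinear, $\Delta_Tp(a)$ is its third partial derivative in these coordinates at $y(a)$. That is,
\begin{equation}\label{third}
\Delta_Tp(a)=\sum_{q=3}^dq(q-1)(q-2)\,L_q\big(e_{i_1},e_{i_2},e_{i_3},y(a),\dots,y(a)\big).
\end{equation}
We now use a dyadic decomposition, as in the Rademacher--Menshov inequality. A \emph{type} is a pair consisting of a block and a length $2^\nu\le\ell$. There are $O(\log\ell)$ types, and the dyadic intervals of one type are pairwise disjoint. The binary expansions of the $a_j$ express $y(a)$ as a sum of indicator vectors of dyadic intervals, at most one of each type.

Substituting this sum into~\eqref{third} gives $O((\log\ell)^d)$ terms, one for each $q$ and each sequence of $q-3$ types. Fix such a term. Since $\lambda(a)=k$, the triple $(i_1,i_2,i_3)$ determines $a$. So distinct points $a$ give distinct tuples of arguments of $L_q$, and by~\eqref{signs} the squared norms of this term sum to $O(\ell^2)$ over $a$. The triangle inequality now proves~\eqref{energy}.

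On the other hand, let $a\in\{1,\dots,\ell-1\}^4$ satisfy $\lambda(a)=0$, and put $a':=a-e_4$. By~\eqref{levels}, $p$ vanishes wherever $\lambda\in\{0,1\}$. Therefore
\begin{align*}
\Delta_{\{1,2,3\}}p(a)&=p(a+e_1+e_2+e_3)-\sum_{1\le i<j\le3}p(a+e_i+e_j),\\
\Delta_{\{i,j,4\}}p(a')&=p(a+e_i+e_j)-p(a'),\qquad1\le i<j\le3.
\end{align*}
These four differences add up to $p(a+e_1+e_2+e_3)-3p(a')$. By~\eqref{levels}, this vector has norm at least $3\sqrt2-\sqrt6>1$. Hence one of the four differences has norm greater than $1/4$. There are $\Omega(\ell^3)$ choices of $a$, which contradicts~\eqref{energy} for large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Choose $d>4(k+1)$, and choose $\ell$ as in Lemma~\ref{lem:degree}. For every subset $J\subseteq[n]$ with $4\ell$ elements, the function $y\mapsto g_\ell(y_J)$ belongs to $\mathcal G_n$. If $\QP(K_{3,n})$ has a formulation of size $s$, then Lemma~\ref{lem:eliminate} and Proposition~\ref{LRS} give
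\[
(3n+4)(s+1)\ge c_{g_\ell}(n/\log n)^{d/4}.
\]
Thus $s>n^k$ for all sufficiently large $n$.
\end{proof}

Two questions remain open. First, Lemma~\ref{lem:star} and Theorem~\ref{th:three} do not decide whether $\QP(K_{2,n})$, with plus loops at the two nodes of one side, has a polynomial-size formulation. Second, for unbounded treewidth Corollary~\ref{cor:converse} gives only a quasi-polynomial converse. We do not know whether $\kappa(G)\in O(\log|V|)$ is necessary for polynomial-size formulations with LMIs of bounded order on every family of graphs.

\end{document}
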